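# EXPRESSIVE POWER OF EVERY TENSOR-TRAIN NETWORK WITH EQUAL TT-CORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Tensor-Train network with equal TT-cores is a recurrent network, so one choice of weights defines a tensor for every input length $d$. For almost all weights the CP-rank of this tensor, which is the width of an equivalent shallow network, is known to be exponential in $d$. We classify its growth for **all** weights. For a network of width $r$, either the CP-rank is at most $d^r$ at every length, or the border rank needed for lengths up to $d$ is at least $2^{d/(10r)}/(3r^2)$. The order $d/r$ of the exponent is optimal. The irreducible blocks of the core decide which case occurs. In the polynomial case the border rank grows as $\Theta(d^k)$ for an integer $k$ given by an explicit algebraic formula, and we determine the CP-rank up to a factor $O(\log d)$.

## 1 INTRODUCTION

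A recurrent neural network (RNN) processes inputs of any length with one fixed set of weights. How wide must a shallow network be to compute the same function? For networks with multilinear units this is a question about tensor rank.

In 2016, Cohen, Sharir and Shashua identified shallow networks with the CP-decomposition and deep convolutional networks with the Hierarchical Tucker decomposition. They proved an exponential separation for almost all weights (Cohen et al., 2016).

In 2018, Khrulkov, Novikov and Oseledets obtained such a separation for Tensor-Train (TT) networks with independent cores and conjectured it for equal cores (Khrulkov et al., 2018). The exponential separation for almost all equal cores was proved in Anonymous (n.d.), which is our starting point. Other work treats rectifier units (Khrulkov et al., 2019) and stacked recurrent layers (Lizaire et al., 2026).

Two neighbouring theories concern individual weights. Tesson & Thérien (2005) proved that the deterministic communication complexity of a regular language is $O(1)$, $\Theta(\log d)$ or $\Theta(d)$, in a model where the players may insert empty letters. This is the closest precedent for the form of our theorem. The theory of matrix product states provides block normal forms for a core (Pérez-García et al., 2007; De las Cuevas et al., 2017). It also gives a folklore bound of about $r^{d/\ell}$ when the products of exactly $\ell$ transition matrices span all $r\times r$ matrices. If such an $\ell$ exists, one can take $\ell=O(r^2\log r)$ (Michałek & Shitov, 2019). However, order $r^2$ can be necessary (Sanz et al., 2010), so this argument cannot reach the exponent $d/r$.

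**Relevance.** A theorem about almost all weights says nothing about a given network. Finite automata and networks with sparse, triangular or quantized weights all lie in sets of measure zero. Such a theorem leaves open which networks gain from recurrence, how small an exponential gain can be, and whether growth like $d^{3/2}$ or $2^{\sqrt d}$ occurs.

**Scientific novelty.** Theorem 2 answers these three questions with no assumption on the weights. Its main new parts are an exponential lower bound of optimal order in $r$ (Subsection 2.5) and the exact degree of growth in all remaining cases (Subsection 2.6). Section 3 gives examples.

## 2 MAIN RESULT

### 2.1 DEFINITION OF THE HYPOTHESES SPACE

Following Cohen et al. (2016), an instance is a sequence of feature vectors $x_1,\dots,x_d$, and its score is a multilinear form $\mathbf X(x_1,\dots,x_d)$. We identify the form with its coefficient tensor. We work over $\mathbb C$, which includes real weights. Vectors of $V=\mathbb C^n$ are called *letters*, and finite sequences of letters are called *words*. Unequal mode sizes can be padded with zeros.

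### 2.2 TENSOR DECOMPOSITIONS REMINDER

The *CP-rank* of a tensor is the least number of products of linear forms $\ell_1(x_1)\cdots\ell_d(x_d)$ whose sum is the tensor. The *border rank* is the least $s$ such that the tensor is a limit of tensors of CP-rank at most $s$. These are the widths a shallow network needs for exact representation and for arbitrarily accurate approximation. The *matricization rank* is the largest rank of a matricization, over all partitions of the modes into two sets. We have

$$\text{matricization rank}\ \le\ \text{border rank}\ \le\ \text{CP-rank}.$$

All three are subadditive, and none increases when a set of modes is contracted with a fixed tensor. The last two are submultiplicative under outer products.

A *coefficient* of a tensor with values in a vector space is its composition with a linear functional. A rank of such a tensor means the maximum of that rank over its coefficients.

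**Remark 1.** The real CP-rank of a real tensor is at most $d+1$ times its complex CP-rank. Indeed, $\bigotimes_t(a_t+\tau b_t)$ has degree at most $d$ in $\tau$, so its value at $\tau=\sqrt{-1}$ is a combination of its values at $d+1$ real points. The division into polynomial and exponential growth is therefore the same over $\mathbb R$.

### 2.3 CONNECTION BETWEEN TENSOR-TRAIN DECOMPOSITION AND WEIGHTED AUTOMATA

A Tensor-Train network of width $r$ with equal TT-cores consists of a row vector $u(x)$, an $r\times r$ matrix $A(x)$ and a column vector $v(x)$, each linear in $x\in V$. For $d\ge2$ it defines

$$\mathbf X_d(x_1,\dots,x_d)=u(x_1)A(x_2)\cdots A(x_{d-1})v(x_d).$$

For a word $w=(x_1,\dots,x_m)$ put $A(w)=A(x_1)\cdots A(x_m)$. We write $\mathbf A_m$ for this matrix-valued tensor of order $m$.

**Theorem 1** (Anonymous). *Let $d$ be even and $q=\min\{n,r-1\}$. Almost every real tensor of the form $\mathbf X_d$ has CP-rank at least $q^{d/2}$.*

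Such a network is a weighted automaton (Rabusseau et al., 2019), so it admits the classical reduction (Berstel & Reutenauer, 2011). Restrict to the span of the rows $u(x)A(w)$, then factor out the rows annihilated by all columns $A(w)v(x)$. This preserves every $\mathbf X_d$ and does not increase the width. The result is *reduced*: these rows span all rows, and these columns span all columns.

A maximal chain of subspaces invariant under all $A(x)$ puts $A$ in block triangular form with irreducible diagonal blocks. By the Jordan–Hölder theorem, the blocks are unique up to order and similarity. We call a block

- *null* if it is the $1\times1$ zero block;
- *cyclic* if it has a basis $(h_i)_{i\in\mathbb Z/q}$, $q\ge1$, with $h_iA(x)=\ell_i(x)h_{i+1}$ for nonzero linear forms $\ell_i$;
- *entangling* otherwise.

### 2.4 TENSOR-TRAIN NETWORKS WITH ARBITRARY EQUAL TT-CORES

The tensor $\mathbf X_d$ may vanish at some lengths, for example at all odd ones. We therefore measure the width needed for all lengths up to $d$. Let

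$$M(d)\le\underline R(d)\le R(d)$$

be the largest matricization rank, border rank and CP-rank among $\mathbf X_2,\dots,\mathbf X_d$.

Suppose that no block is entangling and at least one is cyclic. Choose a letter $o$ on which none of the forms $\ell_i$ vanishes, and put $Z=A(o)$. Let $e$ be the spectral projector of $Z$ for its nonzero eigenvalues, and put $f=I-e$ and $Y=Ze$. The matrix $Y$ is invertible in the algebra $e\,\mathbb C^{r\times r}e$. Its powers are taken there, so $Y^0=e$. For $t\in\mathbb Z$ and a word $w$ define

$$W_t(w)=Y^tA(w)Y^{-t-|w|},\qquad \mathcal B=\operatorname{span}\{W_t(w)\}.$$

Lemma 6 will show that $\mathcal B$ is an algebra of triangular matrices. Let $\mathcal J$ be its ideal of nilpotent elements. Let $\mathcal I\subseteq\mathcal J$ be the ideal generated by all commutators in $\mathcal B$ and all *junctions*

$$W_t(ww')-W_t(w)W_{t+|w|}(w')=Y^tA(w)\,f\,A(w')Y^{-t-|w|-|w'|}.\tag{1}$$

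With $\mathcal I^0=\mathcal J^0=\mathcal B$, put

$$k=\max\{j:\mathcal I^j\ne0\},\qquad
\kappa=\begin{cases}k+1,&\text{if }\mathcal I^a\mathcal J\mathcal I^{k-a}\ne0\text{ for some }0\le a\le k,\\ k,&\text{otherwise.}\end{cases}$$

Since $\mathcal J^r=0$, we have $0\le k\le\kappa\le r-1$.

**Theorem 2.** *Consider any reduced Tensor-Train network of width $r$ with equal TT-cores.*

*(a) If all blocks are null, then $\mathbf X_d=0$ for $d\ge r+2$.*

*(b) If some block is entangling, then for all $d\ge2r$*

$$R(d)\ \ge\ \underline R(d)\ \ge\ M(d)\ \ge\ \frac{2^{d/(10r)}}{3r^2}.$$

*(c) In the remaining case $R(d)\le d^r$ for all $d$. As $d\to\infty$,*

$$M(d)=\Theta(d^k),\qquad \underline R(d)=\Theta(d^k),\qquad \Omega(d^\kappa)\le R(d)\le O(d^\kappa\log d).$$

*The logarithm can be omitted if $\kappa=k+1$ or $\kappa=0$. The implied constants depend on the network.*

Part (a) holds because a product of $r$ strictly triangular matrices is zero. For the other parts we first remove the boundary cores.

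**Lemma 3** (boundary cores). *In a reduced network, each of the three ranks satisfies*

$$\operatorname{rank}(\xi\mathbf A_m\psi)\le r^2\max_{d\le m+2r}\operatorname{rank}\mathbf X_d$$

*for every row $\xi$ and column $\psi$. Conversely, the CP-rank and border rank of $\mathbf X_d$ are at most $r^2$ times those of $\mathbf A_{d-2}$.*

*Proof.* The span of the rows $u(x)A(w)$ with $|w|\le c$ grows strictly with $c$ until it is invariant. Hence it is the whole space for $c=r-1$. The same holds for columns. Expand $\xi$ and $\psi$ in these vectors and group the terms by the two word lengths. This writes $\xi\mathbf A_m\psi$ as a sum of $r^2$ contractions of tensors $\mathbf X_d$ with $d\le m+2r$. The converse follows by expanding $u\mathbf A_{d-2}v$ in matrix entries. □

Every coefficient of $\mathbf A_m$ is a sum of $r$ tensors of the form $\xi\mathbf A_m\psi$. For the asymptotic claims it is therefore enough to study $\mathbf A_m$.

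### 2.5 NETWORKS WITH EXPONENTIAL GROWTH

We will construct a segment of length $9r$ that carries a triangular system of size $2r$. Joining two segments will cost a factor $r$, which leaves a gain of $2$ per segment.

Until the end of Lemma 5, $A$ denotes an entangling block and $r$ its size. "Generic" means outside a proper algebraic subset.

The rows annihilated by all $A(x)$ form a proper invariant subspace, so this subspace is zero. Thus nonzero products of every length exist. Let $\rho_m\ge1$ be the generic, and hence maximal, rank of $A(w)$ for $|w|=m$. This sequence is nonincreasing and starts at $\rho_0=r$. The Frobenius rank inequality gives $\rho_m+\rho_{m+2}\ge2\rho_{m+1}$. So once the sequence stops decreasing it is constant, and it has a common value $\rho$ for all $m\ge r$.

Take a word $w$ of length $m$, distinct positions $i,j\in\{r+1,\dots,m-r\}$, and letters $x,y$. Put $\Pi=A(w)$. Let $\Pi^x$, $\Pi_y$ and $\Pi^x_y$ be the products obtained by replacing the $i$-th letter by $x$, the $j$-th letter by $y$, or both. Call the offset $j-i$ *active* if

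$$K=\begin{pmatrix}\Pi&\Pi_y\\ \Pi^x&\Pi^x_y\end{pmatrix}$$

has rank greater than $\rho$ for generic $w,x,y$.

This property depends only on $j-i$. Indeed, all four blocks begin with the product $P$ of the first $r$ letters and end with the product $Q$ of the last $r$ letters. A generic additional letter on the left preserves the rank of $P$, so its matrix is injective on the column space of $P$. It therefore preserves the rank of $K$. The same holds on the right, and any two configurations with the same offset have a common extension.

Whenever $\operatorname{rank}\Pi=\rho$, the matrix $\Pi$ has the column space of $P$ and the row space of $Q$. Choose $\Pi^+$ with $\Pi\Pi^+\Pi=\Pi$. Block elimination then gives

$$\operatorname{rank}K=\rho+\operatorname{rank}\bigl(\Pi^x_y-\Pi^x\Pi^+\Pi_y\bigr).\tag{2}$$

**Lemma 4** (a short active offset). *There is a largest active offset $g$, and $1\le|g|\le r$.*

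*Proof.* If $j-i>r$, then $K$ factors through the product of the letters between $i$ and $j$, which has rank at most $\rho$. So offsets greater than $r$ are inactive. It remains to find an active offset that is at least $-r$.

*Case $\rho<r$.* Suppose that all positive offsets are inactive. Fix generic products $P,Q$ of $r$ letters, with rank factorizations $P=P'P''$ and $Q=Q'Q''$. For words $a,b$ of length $r$, the $\rho\times\rho$ matrix

$$F(a,b)=P''A(a)A(b)Q'$$

is generically invertible. By multilinearity, replacing one letter is a directional derivative. Inactivity therefore gives

$$\partial_a\partial_bF=(\partial_aF)F^{-1}(\partial_bF)$$

for every partial derivative $\partial_a$ in the word $a$ and $\partial_b$ in the word $b$. Equivalently, $F^{-1}\partial_bF$ does not depend on $a$. For a fixed generic $a_0$ it follows that $\partial_b\bigl(F(a,b)F(a_0,b)^{-1}\bigr)=0$. Hence $F(a,b)=F_1(a)F_2(b)$ with $\rho\times\rho$ factors, and every block matrix $(F(a_s,b_t))_{s,t}$ has rank at most $\rho$.

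For generic $a$, the matrices $P''A(a)$ and $A(a)$ have the same row space, since both have rank $\rho$. The row spaces of all $A(a)$ span a nonzero invariant subspace, so they span all rows. Likewise the columns of the matrices $A(b)Q'$ span all columns. Thus some block matrix $(F(a_s,b_t))_{s,t}$ has rank $r$, a contradiction.

*Case $\rho=r$.* Suppose that $-1,\dots,-r$ are inactive. Choose a letter $o$ with $Z=A(o)$ invertible, and put $\sigma(X)=ZXZ^{-1}$. Let $\mathcal C$ be the algebra generated by the matrices $A(x)Z^{-1}$. For an inactive offset, $\operatorname{rank}K\le r$ for every word, including the constant word $o^m$. For this word and $j<i$, the matrix on the right of (2) is

$$\bigl[\sigma^{j-1}(A(y)Z^{-1}),\ \sigma^{i-1}(A(x)Z^{-1})\bigr]Z^m.$$

So $\mathcal C$ commutes with $\sigma^s(\mathcal C)$ for $1\le|s|\le r$.

Let $\mathcal N$ be the radical of $\mathcal C$, and let $H$ be the space of rows. The subspace

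$$H'=\sum_{s=0}^{r-1}H\sigma^{-s}(\mathcal N)=\sum_{s=0}^{r-1}H\mathcal NZ^s$$

is invariant under $Z$ by the Cayley–Hamilton theorem. It is invariant under $\mathcal C$ by the commutation just proved, and hence under all $A(x)$. The $r$ nilpotent algebras $\sigma^{-s}(\mathcal N)$ commute with one another, so all sufficiently long products of their elements vanish. Thus $H'\ne H$. Irreducibility gives $H'=0$, so $\mathcal C$ is semisimple and is spanned by idempotents.

Let $p\in\mathcal C$ be an idempotent. The $r+1$ commuting idempotents $p,\sigma p,\dots,\sigma^rp$ are simultaneously diagonalizable, hence linearly dependent. Since $\sigma$ is invertible, the whole orbit $\{\sigma^sp:s\in\mathbb Z\}$ lies in the span of $\sigma p,\dots,\sigma^rp$. So the whole orbit commutes with $\mathcal C$.

Consequently the algebra generated by all $\sigma^s(\mathcal C)$ is commutative and diagonalizable, and $Z$ permutes its joint eigenspaces. Take such an eigenspace, of period $q$, and an eigenvector $h$ of $Z^q$ in it. The vectors $h,hZ,\dots,hZ^{q-1}$ are independent. The matrix $A(x)=(A(x)Z^{-1})Z$ sends each of them to a multiple of the cyclically next one. By irreducibility they span $H$. The block is therefore cyclic, a contradiction. □

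**Lemma 5** (a triangular segment). *There are a partition of $\{1,\dots,9r\}$ into two sets, tensors $\alpha_1,\dots,\alpha_{2r}$ on the first set, tensors $\beta_1,\dots,\beta_{2r}$ on the second, and a row $\xi$, such that the rows*

$$\eta_{ab}=\xi\,\mathbf A_{9r}(\alpha_a\otimes\beta_b)$$

*satisfy $\eta_{ab}=0$ for $b>a$ and $\eta_{aa}\ne0$.*

*Proof.* On the $7r$ positions $r+1,\dots,8r$, join $i$ to $i+g$. This graph is a union of $|g|\le r$ paths. It therefore contains $3r$ disjoint pairs $(i_a,j_a)$ with $j_a=i_a+g$ and $i_1<\dots<i_{3r}$. The second set of the partition is $\{j_1,\dots,j_{3r}\}$.

Fix generic $w,x,y$ with $|w|=9r$. Now let a superscript $a$ on $\Pi$ mean that $x$ is put at $i_a$, and a subscript $b$ that $y$ is put at $j_b$. Define

$$D_{ab}=\Pi^a_b-\Pi^a\Pi^+\Pi_b.$$

For $b>a$ the offset $j_b-i_a$ is nonzero and exceeds $g$. So (2) gives $D_{ab}=0$ for $b>a$, and $D_{aa}\ne0$. Choose $\xi$ with $\xi D_{aa}\ne0$ for all $a$.

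The $3r$ rows $\xi\Pi^a$ lie in a space of dimension $r$. Hence for at least $2r$ indices $a$ there is a relation $\sum_{a'\le a}c_{aa'}\xi\Pi^{a'}=0$ with $c_{aa}=1$. For these indices,

$$\sum_{a'\le a}c_{aa'}\,\xi\Pi^{a'}_b=\sum_{a'\le a}c_{aa'}\,\xi D_{a'b}.$$

The right side is zero for $b>a$ and equals $\xi D_{aa}$ for $b=a$. The left side has the form $\xi\mathbf A_{9r}(\alpha_a\otimes\beta_b)$. Keep $2r$ of these indices and renumber them. □

*Proof of Theorem 2(b).* We first continue inside the block. By irreducibility, the rows $\eta_{aa}A(w)$ with $|w|\le r-1$ span all rows. So there are matrices

$$S_a=\sum_{c=0}^{r-1}\mathbf A_c(\gamma_{a,c}),\qquad\gamma_{a,c}\in V^{\otimes c},\qquad\text{with}\quad\eta_{aa}S_a=\xi.$$

Choose a column $\psi$ with $\xi\psi=1$. For $\mathbf a,\mathbf b\in\{1,\dots,2r\}^N$ put

$$T_{\mathbf a\mathbf b}=\xi\,\Bigl(\prod_{l=1}^N\mathbf A_{9r}(\alpha_{a_l}\otimes\beta_{b_l})\,S_{a_l}\Bigr)\psi.$$

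As long as $a_l=b_l$, each factor returns the row $\xi$ to itself. If $b_l>a_l$ at the first difference, the row becomes zero. Thus $T$ is triangular in the lexicographic order with unit diagonal, and $\operatorname{rank}T=(2r)^N$.

Expanding each $S_{a_l}$ by length writes $T$ as a sum of $r^N$ matrices, so one summand has rank at least $2^N$. In that summand all lengths are fixed. It is therefore obtained by linear maps on rows and columns from a single matricization of $\xi\mathbf A_m\psi$, for some $m\le10rN$. The positions of the $\beta$'s form the column modes, and all other positions form the row modes.

Now let $r$ again be the width of the whole network. An entry of a product of diagonal blocks is an entry of the product of the full matrices. Lemma 3 therefore gives $M(10rN+2r)\ge2^N/r^2$. Take $N=\lfloor(d-2r)/(10r)\rfloor$ and use $2^{6/5}<3$. □

### 2.6 NETWORKS WITH POLYNOMIAL GROWTH

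We use the notation of Subsection 2.4 and a basis adapted to the blocks and their cyclic bases. Think of $W_t(w)$ as the *value* of the word $w$ placed at positions $t+1,\dots,t+|w|$, with the letter $o$ everywhere else. Values extend linearly to tensors placed at finite sets of positions. Put $\sigma(X)=YXY^{-1}$.

**Lemma 6** (values of words).

1. *Padding a word with letters $o$ does not change its value. Shifting it by one position applies $\sigma$.*
2. *Values multiply, in the order of positions, across a gap of at least $r$ letters $o$.*
3. *There is a constant $\ell$ such that, on any interval of $\ell$ positions, every element of $\mathcal B$ is the value of some tensor.*
4. *$\mathcal B$ is an algebra of triangular matrices with unit $e$, and $\mathcal I\subseteq\mathcal J$.*

*Proof.* Part 1 follows from the definition, and part 2 from $Z^s=Y^s$ for $s\ge r$. Finitely many values span $\mathcal B$, so part 3 holds for one interval. It then holds for every shift of that interval, because $\sigma\mathcal B=\mathcal B$. Parts 2 and 3 show that $\mathcal B$ is closed under products.

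The matrices $e$ and $Y^{\pm1}$ are polynomials in $Z$, so all values are block triangular. On a null block they vanish. On a cyclic block they are products of weighted cyclic shifts with total shift zero, so they are diagonal. Thus $\mathcal B$ is triangular and its commutators have zero diagonal. So do the junctions (1), since $f$ vanishes on cyclic blocks. □

The next lemma is a standard use of derivatives and interpolation; compare Ramya & Tengse (2022).

**Lemma 7** (commuting factors). *Let $\mathcal K$ be a finite-dimensional commutative unital algebra, and let $L_1,\dots,L_s:V\to\mathcal K$ be linear. Then $L_1(x_1)\cdots L_s(x_s)$ has border rank $O(1)$ and CP-rank $O(s)$. The constants depend only on $\mathcal K$.*

*Proof.* Splitting $\mathcal K$ into local algebras, we may assume that it is a quotient of $\mathbb C[z_1,\dots,z_q]/(z_1,\dots,z_q)^h$. Lift the $L_t$ to polynomials of degree less than $h$. This gives a polynomial family $\Phi(z)$ of tensors of CP-rank at most one.

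Every coefficient of the product is a combination of derivatives of $\Phi$ at $0$ of order less than $h$. By polarization, it is a combination of $O(1)$ derivatives $\frac{d^j}{d\varepsilon^j}\Phi(\varepsilon\zeta)|_{\varepsilon=0}$ with $j<h$. Each of these is a limit of finite differences with $j+1$ terms. By interpolation it is also a combination of at most $sh$ values of $\Phi$. □

*Proof of the upper bounds in Theorem 2(c).* Expand $\mathbf X_d$ as a sum over the sequences of $d-1$ hidden indices. Each sequence contributes one product of linear forms. A sequence with a nonzero contribution never returns to a block, and its moves inside a block are forced. It is determined by stating, for each block, whether it is visited and, if so, when and at which index it is entered. A block of size $q$ offers $1+q(d-1)\le d^q$ choices. Hence $R(d)\le d^r$.

The finer bounds take four steps.

*Step 1: removing the null blocks.* Put

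$$E_t(x_1,\dots,x_j)=Y^tA(x_1)fA(x_2)f\cdots fA(x_j)Y^{-t-j}.$$

Call this a *step* if $j=1$ and an *excursion* if $j\ge2$. The matrices $fA(x)$ and $A(x)f$ are strictly block triangular, so excursions longer than $r$ vanish. Inserting $I=e+f$ between consecutive letters gives

$$W_t(w)=\sum_{w=w_1\cdots w_s}E_t(w_1)\,E_{t+|w_1|}(w_2)\cdots E_{t+|w|-|w_s|}(w_s),\tag{3}$$

where the sum is over all ways to cut $w$ into nonempty words. Modulo $\mathcal I$, the left side equals the product of its steps, by (1). Induction on $|w|$ now shows that every excursion lies in $\mathcal I$.

In $\mathbf A_m$, insert $e+f$ in every gap and at both ends, and group the terms by the first and last occurrences of $e$. In a nonzero term these lie within distance $r$ of the ends. So $\mathbf A_m$ is a sum of $O(1)$ tensors, each consisting of some $W_t(w)$ and two factors of bounded order. It suffices to bound the ranks of (3) for $|w|\le m$.

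*Step 2: a dyadic expansion.* Fix a linear projection $\pi:\mathcal B\to\mathcal B$ with kernel $\mathcal I$. For an interval $Q$ of positions, let $S_Q$ be the product of its steps. Call $P_Q=\pi(S_Q)$ a *plain factor*. The following tensors take values in $\mathcal I$, and we call them *marked factors*:

- excursions;
- $S_Q-P_Q$, for a single position $Q$;
- $P_{Q'}P_{Q''}-P_{Q'\cup Q''}$, for adjacent intervals $Q',Q''$.

A product with more than $k$ marked factors is zero.

Fix the excursions in a term of (3). On each remaining maximal interval choose a balanced binary tree of subintervals. Give each leaf the marked factor of the second kind, and each inner node the marked factor of the third kind for its two children. Then $S_Q$ is a sum over all sets $\mathcal F$ of pairwise disjoint nodes of its tree. The summand for $\mathcal F$ is the ordered product of the marked factors of $\mathcal F$ and the plain factors of the maximal nodes disjoint from them.

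This follows by induction on the tree. Multiply the expansions of the two children $Q',Q''$, and replace the single term $P_{Q'}P_{Q''}$ by $P_Q$ plus the marked factor of $Q$.

Altogether, for each $j\le k$ we obtain $O(m^j)$ terms with $j$ marked factors. Each has $O(\log m)$ plain factors.

*Step 3: merging.* Repeatedly replace two adjacent plain factors by one plain factor plus one marked factor. In a nonzero term the marked alternative is chosen at most $k-j$ times. So a term with $j$ marked factors produces $O(\log^{k-j}m)$ final terms, each with at most $2k+1$ factors.

A final term is a sum of $O(1)$ products of boundedly many plain factors and tensors of bounded order. A plain factor is a linear function of a product in the commutative algebra $\mathcal B/\mathcal I$. Lemma 7, applied to a fixed tensor power of $\mathcal B/\mathcal I$, shows that a final term has border rank $O(1)$ and CP-rank $O(m)$. The number of final terms is

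$$\sum_{j\le k}O(m^j\log^{k-j}m)=O(m^k).$$

Hence $\underline R(d)=O(d^k)$ and $R(d)=O(d^{k+1})$.

*Step 4: the case $\kappa=k$.* By Step 3, the terms of Step 2 with $j<k$ have total CP-rank $O(m^k\log m)$.

In a term with $j=k$, the plain factors matter only modulo $\mathcal J$, because $\mathcal I^a\mathcal J\mathcal I^{k-a}=0$ for all $a$. The algebra $\mathcal B/\mathcal J$ is a product of copies of $\mathbb C$. So each run of plain factors can be replaced by a tensor of CP-rank $O(1)$. By Lemma 7 the term then has CP-rank $O(1+\lambda)$, where $\lambda$ is the total length of its marked factors.

For fixed excursions, the trees have $O(m)$ nodes of total length $O(m\log m)$. Summing $1+\lambda$ over all terms with $j=k$ therefore gives $O(m^k\log m)$. If $k=0$ there is only one term, and it has C P-rank $O(1)$. □

*Proof of the lower bounds in Theorem 2(c).* A *probe* is a pair of tensors $\alpha,\beta$ placed at disjoint finite sets of positions. Its *defect* is

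$$W(\alpha\otimes\beta)-W(\alpha)W(\beta),$$

where $W$ denotes the value. Every junction is the defect of a probe. So is every commutator: use Lemma 6 and put $\beta$ far to the left of $\alpha$. Since $\mathcal I^k\ne0$, there are probes with defects $D_1,\dots,D_k\in\mathcal I$, and elements $b_0,\dots,b_k\in\mathcal B$, such that

$$b_0D_1b_1\cdots D_kb_k\ne0.\tag{4}$$

*Step 1: the layout.* Among $m$ positions place, from left to right, a tensor of value $b_0$, zone 1, a tensor of value $b_1$, and so on up to $b_k$. Zone $l$ consists of $N=\Theta(m)$ groups, each containing $r^2$ shifted copies of the $l$-th probe. Separate all these items by at least $r$ letters $o$.

Choose the shifts so that the defects in each group span $\operatorname{span}\{\sigma^sD_l:s\in\mathbb Z\}$. This can be done with bounded spacing. Indeed, any $r^2$ consecutive shifts span this space by the Cayley–Hamilton theorem. So one of the next $r^2$ available shifts enlarges any incomplete span.

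*Step 2: a triangular matrix.* In a given zone, use $\alpha$ in copy $i$, use $\beta$ in copy $j$, and put $o$ at all other positions. By Lemma 6 the value of the zone is

$$W(\alpha_i)W(\beta_j)+\Delta_{ij},\qquad\Delta_{ij}\in\mathcal I.$$

Here $\Delta_{ij}=0$ for $j>i$, the entry $\Delta_{ii}$ is the defect of copy $i$, and $\Delta_{ij}$ is a commutator for $j<i$.

For all but at most $r^2$ indices $i$, the matrix $W(\alpha_i)$ is a combination of its predecessors. Subtract the same combination of earlier rows from row $i$, and discard the exceptional indices. The terms $W(\alpha_i)W(\beta_j)$ disappear. What remains is a triangular matrix $\widetilde\Delta^{(l)}$ over $\mathcal I$ with unchanged diagonal. At least $N-r^2$ groups are intact.

Doing this in every zone gives the triangular $\mathcal B$-valued matrix

$$b_0\,\widetilde\Delta^{(1)}_{i_1j_1}\,b_1\cdots\widetilde\Delta^{(k)}_{i_kj_k}\,b_k.\tag{5}$$

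By (4) and multilinearity, each choice of one intact group per zone contains a nonzero diagonal entry. A generic linear functional keeps all these entries nonzero. We obtain a scalar matrix of rank at least $(N-r^2)^k$.

This matrix comes from a matricization of a coefficient of $e\mathbf A_mY^{-m}$ by linear maps on rows and columns. Lemma 3 gives $M(d)=\Omega(d^k)$.

*Step 3: the case $\kappa=k+1$.* Fix $a$ with $\mathcal I^a\mathcal J\mathcal I^{k-a}\ne0$. Let $q\ge1$ be maximal with $\mathcal I^a\mathcal J^q\mathcal I^{k-a}\ne0$. We may choose (4) with $b_a=b\nu$, where $b\in\mathcal J^{q-1}$ and $\nu\in\mathcal J$.

In the layout, replace the tensor of value $b_a$ by one of value $b$, followed by $s=\Theta(m)$ separated tensors. The $i$-th of these depends affinely on a variable $y_i$ and has value $e+y_i\nu$. Now

$$b\prod_{i=1}^s(e+y_i\nu)\equiv b+(y_1+\dots+y_s)\,b\nu\pmod{\mathcal J^{q+1}},$$

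and an element of $\mathcal J^{q+1}$ in this place contributes zero to (5). So the scalar matrix of Step 2 becomes $T_0+(y_1+\dots+y_s)T_1$, where $T_1$ has rank $\varrho=\Omega(m^k)$. After further row and column maps, $T_1=I_\varrho$.

A CP-decomposition of the underlying coefficient with $p$ terms now yields

$$T_0+(y_1+\dots+y_s)I_\varrho=\sum_{t=1}^p\Bigl(\prod_{i=1}^s(\lambda_{ti}+\mu_{ti}y_i)\Bigr)\mathbf u_t\mathbf v_t^{\top}.\tag{6}$$

We apply the substitution method (Bürgisser et al., 1997). The coefficient of $y_1$ shows that the vectors $\mathbf u_t$ with $\mu_{t1}\ne0$ span $\mathbb C^\varrho$. Choose a basis among them, and define a matrix $S$ on that basis by $S\mathbf u_t=-(\lambda_{t1}/\mu_{t1})\mathbf u_t$.

Both sides of (6) are affine in $y_1$, so we may replace $y_1$ by left multiplication by $S$. This removes at least $\varrho$ terms and leaves an identity of the same form in $y_2,\dots,y_s$, with $T_0+S$ in place of $T_0$. Repeating $s$ times gives $p\ge s\varrho=\Omega(m^{k+1})$. By Lemma 3, $R(d)=\Omega(d^{k+1})$. This completes the proof of Theorem 2. □

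## 3 EXAMPLES

The examples serve two purposes:

- to show that the exponential bound has the right order;
- to show how the polynomial degrees are computed.

### 3.1 SHARPNESS OF THE EXPONENTIAL BOUND

Let $r\ge3$, and consider the tensors

$$\Bigl((e_1\otimes e_1+e_2\otimes e_2)\otimes e_1^{\otimes(r-3)}\Bigr)^{\otimes N}$$

at the lengths $d=N(r-1)$, with zero at all other lengths. They are computed by an automaton that runs through a cycle of $r-1$ phases. One phase stores a bit and needs two states, and each other phase needs one. The width is therefore $r$.

Expanding the product and using a matricization that splits every pair shows that all three ranks equal $2^N=2^{d/(r-1)}$. Together with Theorem 2, this shows that the slowest exponential growth at width $r$ is $2^{\Theta(d/r)}$.

Theorem 2(b) also has an easily checked special case. Suppose that $r\ge2$, the boundary cores are nonzero, the matrices $A(x)$ have no nontrivial common invariant subspace over $\mathbb C$, and one of them has nonzero trace. Then the growth is exponential, because a cyclic block of size at least two has trace zero.

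### 3.2 POLYNOMIAL DEGREES

In Table 1, $E_{ij}$ denotes a matrix unit, $x_0,x_1,\dots$ are the coordinates of the letter $x$, and the boundary cores make the network reduced.

**Table 1:** Degrees of growth of the border rank ($k$) and of the CP-rank ($\kappa$).

| $A(x)$ | $\mathcal I$ | $k$ | $\kappa$ |
|---|---|---|---|
| all diagonal matrices | $0$ | $0$ | $0$ |
| $x_0I+\sum_{i=1}^{s}x_iE_{i,i+1}$, $r=s+1$ | $\mathcal J^2$ | $\lfloor s/2\rfloor$ | $\lceil s/2\rceil$ |
| all upper triangular matrices | $\mathcal J$ | $r-1$ | $r-1$ |
| $x_0(E_{11}+E_{33})+x_1E_{12}+x_2E_{23}$ | $\mathbb CE_{13}$ | $1$ | $1$ |

In the first three rows we take $Z=I$, so $\mathcal B$ is the algebra generated by the $A(x)$ and all junctions vanish. The second row sums over all placements of $s$ distinct letters in a fixed order. There are $\Theta(d^s)$ placements, but the border rank is only $\Theta(d^{\lfloor s/2\rfloor})$. In the last row $\mathcal B$ is commutative and $E_{13}$ is a junction, so commutators alone would give the wrong degree.

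### 3.3 WHAT REMAINS OPEN

Theorem 2 concerns exact representation and arbitrarily accurate approximation. It does not address approximation with a fixed error. It also does not determine the base of the exponential for an individual entangling core. Finally, we do not know whether the factor $\log d$ in part (c) is ever needed.

## REFERENCES

Anonymous. Expressive power of Tensor-Train networks with equal TT-cores. Manuscript under double-blind review, n.d.

Jean Berstel and Christophe Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

Nadav Cohen, Or Sharir, and Amnon Shashua. On the expressive power of deep learning: A tensor analysis. *Conference on Learning Theory*, pp. 698–728, 2016.

Gemma De las Cuevas, J. Ignacio Cirac, Norbert Schuch, and David Pérez-García. Irreducible forms of matrix product states: Theory and applications. *Journal of Mathematical Physics*, 58:121901, 2017.

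Valentin Khrulkov, Alexander Novikov, and Ivan Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018. arXiv:1711.00811.

Valentin Khrulkov, Oleksii Hrinchuk, and Ivan Oseledets. Generalized tensor models for recurrent neural networks. *ICLR*, 2019. arXiv:1901.10801.

Maude Lizaire, Michael Rizvi-Martel, Éric Dupuis, and Guillaume Rabusseau. On the role of depth in the expressivity of RNNs. arXiv:2604.02201, 2026.

Mateusz Michałek and Yaroslav Shitov. Quantum version of Wielandt's inequality revisited. *IEEE Transactions on Information Theory*, 65(8), 2019.

David Pérez-García, Frank Verstraete, Michael M. Wolf, and J. Ignacio Cirac. Matrix product state representations. *Quantum Information and Computation*, 7:401–430, 2007.

Guillaume Rabusseau, Tianyu Li, and Doina Precup. Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*, 2019.

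C. Ramya and Anamay Tengse. On finer separations between subclasses of read-once oblivious ABPs. *STACS*, 2022.

Mikel Sanz, David Pérez-García, Michael M. Wolf, and J. Ignacio Cirac. A quantum version of Wielandt's inequality. *IEEE Transactions on Information Theory*, 56(9), 2010.

Pascal Tesson and Denis Thérien. Complete classifications for the communication complexity of regular languages. *Theory of Computing Systems*, 38:135–159, 2005.
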